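# Batch-Online Prediction Beyond Parametric Classes: Two-Scale Entropy, Assouad Dimension and Rigidity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study log-loss prediction of $L$ test symbols after $N$ training symbols, for i.i.d. hypothesis classes that need not be smooth, convex or parametric. For every class on an alphabet of size $m$, the total min-max regret equals, up to $O(m)$, the logarithm of the largest number of $\sqrt{m/(N+L)}$-separated hypotheses in a Hellinger ball of radius $\sqrt{m/N}$. This holds in the realizable setting, in the misspecified setting, and for randomly split individual sequences. In the realizable setting we also prove a dimension-free version on general alphabets, for classes in which the divergence radius of a ball is controlled by its metric radius. On finite alphabets, the Assouad dimension replaces the number of parameters $d$ in the formula $\frac d2\log(1+L/N)$, and the Assouad spectrum describes the passage from online to batch. Finally, for classes bounded away from the edges of the simplex, this formula can be asymptotically exact for all ratios $L/N$ only if $d$ is an integer.**

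## I. Introduction

In universal prediction, a learner assigns probabilities to future symbols and is compared, under log-loss, with a class of models [1]. The data may come from a model in the class, from a distribution outside it, or be an individual sequence. In each of these settings the learner may work online, starting with no data, or in batch, predicting one symbol after a training set.

Fogel and Feder [2] joined the two modes by considering $N$ training symbols followed by $L$ test symbols. For the realizable multinomial class, with $d$ free parameters, they showed that the leading term of the total regret is

$$\frac d2\log\Big(1+\frac LN\Big). \tag{1}$$

They derived (1) informally for other parametric classes. Further classes, misspecification and individual sequences were left for future work.

This paper asks which property of a class determines the regret. Training locates the source to within about $N^{-1/2}$, and the whole sequence locates it to within about $(N+L)^{-1/2}$. We show that the regret is the largest entropy that the class has between these two scales:

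- Theorem 1 proves this in the realizable setting, with absolute additive errors and no factor in front of the entropy. The sample sizes are rescaled by constants and by a number $\kappa$ that compares divergence with distance. On $m$ letters, $\kappa=O(\log m)$ for every class.
- Theorem 2 proves it on $m$ letters in all three settings, up to an additive $O(m)$, with one explicit predictor.
- Theorem 3 identifies the effective number of parameters. On a finite alphabet it moves from the box dimension to the Assouad dimension, through the Assouad spectrum, as the training set grows.
- Theorem 4 is a converse to the derivation of (1), for finite alphabets and away from the edges. Fractal classes satisfy (1) up to $O(1)$ with fractional $d$. However, if (1) is asymptotically exact for all ratios $L/N$, then $d$ is an integer and a limit of magnifications of the class contains a $d$-dimensional manifold.

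Section II reviews earlier work and Section III defines the problem. Sections IV–VII contain the four theorems, and Section VIII concludes.

## II. Previous Works

### A. Online Prediction

For smooth $d$-parameter classes, the total online regret grows as $\frac d2\log L$ [3]. Haussler and Opper [4] and Yang and Barron [5] related the regret of general classes to their global metric entropy. In particular, under regularity conditions, [4] replaces $d$ by the box dimension in the Hellinger metric. Our starting point is the idea in [4] of bounding mutual information by a Laplace transform of the prior.

Mourtada [6] characterized the online regret of arbitrary Gaussian location classes up to constant factors. For individual sequences, the exact online solution is Shtarkov's normalized maximum likelihood [7].

### B. Batch Learning

For $L=1$, the multinomial regret is asymptotic to $\frac{m-1}{2N}$ [8]. For general classes, Le Cam [9] and Birgé [10] bounded the estimation risk by local entropy. Matching rates are known under growth conditions on the entropy [5], for convex and star-shaped constraints [11]–[13], and for Gaussian mixtures [14].

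For general $(N,L)$, the regret is a conditional capacity [2], [15]. Formula (1) also appears for smooth families in memory-assisted compression [16]. Recent work treats additive smoothing with several test symbols [17] and misspecified learning [18]. A permutation-invariant individual setting for $L=1$ was proposed in [19]. We are not aware of an earlier entropy formula for general classes and general $(N,L)$.

### C. Dimension Theory

The Assouad dimension measures the worst local growth of covering numbers [20]. Fraser and Yu [21] introduced the Assouad spectrum to interpolate between it and the box dimension. Its possible forms were classified by Rutar [22]; see also [23].

Marstrand [24] proved that a measure with positive finite $d$-dimensional densities must have integer $d$. The last step of our proof of Theorem 4 adapts the analyticity argument of Kirchheim and Preiss [25] for that theorem. A related effect for a fixed prior was found by Wu and Verdú [26], who showed that the normalized estimation error of the Cantor distribution oscillates.

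## III. Formal Problem Statement

Let $\{p_\theta,\theta\in\Theta\}$ be densities with respect to a common probability measure $\lambda$, extended to sequences as products. Logarithms are natural, and $M=N+L$ with $N\ge0$ and $L\ge1$. As in [2], $Y^N$ is the training set, $Y^L$ is the test set, and

$$R^*(N,L)=\inf_q\sup_{\theta\in\Theta}\frac1L\,\mathbf E_\theta\log\frac{p_\theta(Y^L)}{q(Y^L|Y^N)} .$$

We write $C[N,M]=L\,R^*(N,L)$ for the total regret.

For a finitely supported prior $w$, let $\vartheta\sim w$ and $I_w(n)=I(\vartheta;Y^n)$. We need the redundancy-capacity theorem of [2], [15] on general alphabets.

**Lemma 1:** The infimum over $q$ is attained, and

$$C[N,M]=\sup_w\,\{I_w(M)-I_w(N)\}.$$

*Proof:* For a finite class, equality of the values is the usual separating-hyperplane argument. The regret is convex in $q$, and the Bayes regret of $w$ is $I_w(M)-I_w(N)$.

In general, allow $q(\cdot|y^N)$ to have mass at most one and put $g=\sqrt q$. These functions form a closed, bounded, convex subset of $L^2(\lambda^M)$, which is therefore weakly compact. Each regret is convex in $g$. It is also lower semicontinuous: apply Fatou's lemma using $\log x+\delta/x+\log(1/\delta)\ge0$, and let $\delta\to0$. Its sublevel sets are thus weakly compact, and the finite intersection property reduces the claim to finite subclasses. ■

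The increments of $I_w$ are nonnegative and nonincreasing. In particular, for $N<M<M'$,

$$\max\{C[N,M],C[M,M']\}\le C[N,M']\le C[N,M]+C[M,M']. \tag{2}$$

The Hellinger distance is given by $h^2(p,q)=1-\int\sqrt{pq}$. We use the standard inequalities [27]

$$2h^2(p,q)\le D(p\|q)\le 2\big(2+\log\|p/q\|_\infty\big)h^2(p,q). \tag{3}$$

## IV. Theoretical Results

Let $\rho$ be a metric on $\Theta$ such that $\int\sqrt{p_\theta p_{\theta'}}\le e^{-\rho^2(\theta,\theta')}$. The Hellinger distance always qualifies. Denote closed balls by $B(\theta,r)$ and the diameter of a set $A$ by $|A|$.

For a finite nonempty $F\subseteq\Theta$, let

$$Z_t(F)=\min_{F=A_1\cup\dots\cup A_k}\ \sum_j e^{t|A_j|^2}.$$

This is a covering number at scale $t^{-1/2}$ in which larger cells are allowed at a price. The *two-scale entropy* of the class is

$$\Lambda(s,t)=\sup_F\big\{\log Z_t(F)-s|F|^2\big\}.$$

We call $\kappa\ge1$ *admissible* for $M$ if, for every $\theta_0\in\Theta$ and $r>0$, there is a distribution $Q$ with

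$$D(p_\theta\|Q)\le\kappa r^2+1/M\qquad\text{for all }\theta\in B(\theta_0,r). \tag{4}$$

The distribution $Q$ need not belong to the class.

**Theorem 1:** If $\kappa$ is admissible for $M$, then

$$\Lambda\Big(\kappa N,\frac M{32}\Big)-2\ \le\ C[N,M]\ \le\ \Lambda\Big(\frac N8,\,2\kappa M\Big)+4 .$$

*Proof of Theorem 1:* For a prior $w$, define

$$G_t(\theta)=\sum_{\theta'}w(\theta')e^{-t\rho^2(\theta,\theta')}.$$

Replacing the posterior by the distribution proportional to $w(\theta)\sqrt{p_\theta(Y^n)}$ and applying Jensen's inequality gives the bound of [4]:

$$I_w(n)\ge-\mathbf E\log\sum_{\theta'}w(\theta')\sqrt{\frac{p_{\theta'}(Y^n)}{p_\vartheta(Y^n)}}\ge-\mathbf E\log G_n(\vartheta). \tag{5}$$

*Upper bound.* Put $t=2\kappa M$. Given $\vartheta$, draw $\vartheta'$ independently of the data, with probabilities $w(\theta')e^{-t\rho^2(\vartheta,\theta')}/G_t(\vartheta)$. Let $J=\lfloor t\rho^2(\vartheta,\vartheta')\rfloor$. Comparing this conditional law with $w$ gives

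$$I(\vartheta;\vartheta')\le-\mathbf E\log G_t(\vartheta)-\mathbf EJ .$$

Comparison with the geometric law proportional to $e^{-j/2}$ gives $H(J)\le\frac12\mathbf EJ+1$.

Given $(\vartheta',J)$, the parameter lies in a known ball of squared radius $(J+1)/t$. So (4) gives $I(\vartheta;Y^M|\vartheta',J)\le\frac12(\mathbf EJ+1)+1$. Adding the three bounds,

$$I_w(M)\le-\mathbf E\log G_t(\vartheta)+\tfrac52 .$$

Subtract (5) with $n=N$, use Jensen's inequality, and exchange the order of summation:

$$I_w(M)-I_w(N)\le\frac52+\log\sum_{\theta_0}w(\theta_0)\sum_\theta\frac{w(\theta)e^{-N\rho^2(\theta,\theta_0)}}{G_t(\theta)}. \tag{6}$$

If $\theta\in A$, then $G_t(\theta)\ge w(A)e^{-t|A|^2}$. Hence every nonempty subset $F$ of the support of $w$ satisfies

$$\sum_{\theta\in F}\frac{w(\theta)}{G_t(\theta)}\le Z_t(F).$$

Apply this to the sets $F_x$ of support points with $N\rho^2(\theta,\theta_0)\le x$, which satisfy $N|F_x|^2\le4x$. The inner sum in (6) is then at most

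$$\int_0^\infty e^{-x}Z_t(F_x)\,dx\le\int_0^\infty e^{-x}e^{\Lambda(N/8,t)+x/2}\,dx=2e^{\Lambda(N/8,t)} .$$

Lemma 1 now gives the upper bound.

*Lower bound.* Fix a finite $F$. Let $w$ minimize $\mathcal E=\sum_\theta w(\theta)G_M(\theta)$ over priors on $F$; this is the maximum-diversity distribution for our kernel, cf. [28]. By (5) and Jensen's inequality, $I_w(M)\ge-\log\mathcal E$.

Moving mass toward a point cannot decrease $\mathcal E$. Thus, for every $\theta\in F$,

$$\mathcal E\le G_M(\theta)=\int_0^\infty e^{-x}\,w\big(B(\theta,\sqrt{x/M})\big)\,dx .$$

Consequently, each $\theta\in F$ has a radius $r_\theta$ with

$$w(B(\theta,r_\theta))\ge\tfrac12\,\mathcal E\,e^{Mr_\theta^2/2}.$$

As in Vitali's covering lemma, go through these balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Let the kept balls have radii $r_j$. Their doubles cover $F$ and have diameters at most $4r_j$. By disjointness,

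$$Z_{M/32}(F)\le\sum_je^{Mr_j^2/2}\le 2/\mathcal E .$$

Therefore $I_w(M)\ge\log Z_{M/32}(F)-\log2$. On the other hand, (4) gives $I_w(N)\le\kappa N|F|^2+1$. Subtracting and taking the supremum over $F$ completes the proof. ■

Condition (4) holds in the following cases. The first three use $\rho=h$ and (3), and we may assume $r\le1$ in them.

- **Any class on $m$ letters.** Mix $p_{\theta_0}$ with the uniform distribution, giving the latter weight $r^2/2$. On the ball, $p_\theta(y)\le2p_{\theta_0}(y)+4r^2\le8m\,Q(y)$ and $h^2(p_\theta,Q)\le3r^2$. So $\kappa=6(2+\log 8m)$ is admissible for all $M$.
- **Density ratios bounded by $b$.** Take $Q=p_{\theta_0}$ and $\kappa=2(2+\log b)$.
- **Any class with $p_\theta\le b\nu$ for a density $\nu$.** Mix $p_{\theta_0}$ with $\nu$, giving $\nu$ weight $(8bM)^{-2}$. Then $\kappa=16\log(8bM)$ is admissible. This covers every classification model with $b$ labels and a fixed feature distribution, the symbols being feature-label pairs.
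- **Gaussian location with identity covariance and any set of means.** Take $\rho=\|\theta-\theta'\|/\sqrt8$ and $\kappa=4$, in any dimension.

Some such condition is needed. Consider $K$ sources, each of which emits its own name with probability $\delta\le\frac12$ and a blank otherwise. Their total regret is at most $(1-\delta)^N\log K$. Gaussians with $K$ orthogonal means can have the same Hellinger distances, yet by Theorem 1 their regret is at least $\log K-O(N\delta)-2$ for large $L$.

The theorem also covers short test sets, including $L=1$.

**Corollary 1:** If $\kappa$ is admissible for all $M$, then for $N\ge2$ and $1\le L\le N$,

$$\frac{\Lambda(\kappa N,2\kappa N)-2}{65\kappa}\le N R^*(N,L)\le2\Lambda\Big(\frac N{24},2\kappa N\Big)+8 .$$

*Proof:* Let $A=\lceil64\kappa\rceil$. Since the increments of $I_w$ are nonincreasing,

$$\frac{C[N,AN]}{AN}\le R^*(N,L)\le\frac2N\,C[\lfloor N/2\rfloor,N].$$

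Apply Theorem 1 to both sides. ■

## V. Finite Alphabets and Individual Sequences

Let $\Theta$ be any nonempty subset of the simplex on $m$ letters, edges included. We add two settings:

$$R^*_{mis}=\inf_q\sup_P\sup_{\theta\in\Theta}\frac1L\mathbf E_P\log\frac{p_\theta(Y^L)}{q(Y^L|Y^N)},$$

$$R^*_{ind}=\inf_q\max_{y^M}\frac1L\mathbf E\log\frac{\sup_{\theta\in\Theta} p_\theta(Y^L)}{q(Y^L|Y^N)} .$$

In the first, the data are i.i.d. from an arbitrary $P$. In the second, $(Y^N,Y^L)$ is a uniformly random permutation of $y^M$; for $N=0$ this is Shtarkov's problem. Since i.i.d. sequences are exchangeable, $R^*\le R^*_{mis}\le R^*_{ind}$.

Let $\mathcal H(r,\epsilon)$ be the logarithm of the largest number of hypotheses, at pairwise Hellinger distances greater than $\epsilon$, in a ball of radius $r$ centered in $\Theta$. Put

$$\mathcal H_{N,M}=\mathcal H\big(\sqrt{m/N},\sqrt{m/M}\big),$$

where the ball is the whole class if $N=0$.

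The simplex with metric $h$ is isometric to a subset of $\mathbf R^m$. A ball of radius $kr$ therefore contains at most $(2k+1)^m$ points that are $r$-separated. We call this the *volume bound*. It implies that multiplying either argument of $\mathcal H$ by a constant changes $\mathcal H$ by $O(m)$.

**Theorem 2:** There is an absolute constant $c$ such that, for every class on $m$ letters and all $N\ge0$, $L\ge1$,

$$\mathcal H_{N,M}-cm\le LR^*\le LR^*_{mis}\le LR^*_{ind}\le\mathcal H_{N,M}+cm .$$

Moreover, one predictor satisfies, for all training and test sequences with empirical distributions $\hat P_1$ and $\hat P_2$,

$$\log\frac{\sup_{\theta\in\Theta} p_\theta(y^L)}{q(y^L|y^N)}\le\mathcal H_{N,M}+cm+\frac{\min(N,L)}2\,h^2(\hat P_1,\hat P_2). \tag{7}$$

*Proof of Theorem 2:* We first build a local version of the normalized maximum likelihood. For a point $\pi$ of the simplex and a sequence $y^n$ with empirical distribution $\hat P$, let

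$$Q^n_\pi(y^n)=S^{-1}\,p_{\hat P}(y^n)\,e^{-nh^2(\hat P,\pi)/4},$$

where $S$ normalizes. Using $\sqrt{k+1}\le k!\,e^k/k^k\le e\sqrt{k+1}$ and summing over the letter counts $n_y$,

$$S\le e\sqrt{n+1}\sum_{(n_y)}\prod_y\frac{e^{-(\sqrt{n_y}-\sqrt{n\pi_y})^2/8}}{\sqrt{n_y+1}} .$$

The largest count satisfies $n_y+1\ge(n+1)/m$ and is determined by the others. Hence $S\le e\,m^{3/2}c_0^{m-1}$, where

$$c_0=\sup_x\sum_{k\ge0}\frac{e^{-(\sqrt k-x)^2/8}}{\sqrt{k+1}}<\infty .$$

It follows that

$$\log\frac{p_{\hat P}(y^n)}{Q^n_\pi(y^n)}\le\frac n4h^2(\hat P,\pi)+O(m). \tag{8}$$

We also use the fact that $n$ draws from $P$, with or without replacement, satisfy

$$\mathbf Eh^2(\hat P,P)\le\tfrac12\mathbf E\chi^2(\hat P\|P)\le\frac m{2n}. \tag{9}$$

*Upper bound.* Let $n=\min(N,L)$, and let $\mathcal G$ be a maximal $\sqrt{m/L}$-separated subset of $\Theta$. Define

$$q(y^L|y^N)=\frac1W\sum_{\pi\in\mathcal G}e^{-nh^2(\hat P_1,\pi)/4}\,Q^L_\pi(y^L),$$

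where $W$ is the sum of the weights. If $N=0$, all weights are one and $\log W\le\mathcal H_{0,M}$. Otherwise, split $\mathcal G$ into shells of width $\sqrt{m/n}$ around $\hat P_1$. The volume bound gives

$$W\le e^{\mathcal H(\sqrt{m/n},\sqrt{m/L})}\sum_{k\ge1}(2k+1)^me^{-m(k-1)^2/4}\le e^{\mathcal H_{N,M}+O(m)} .$$

In the last step, the entropy is at most $\mathcal H_{N,M}$ if $L\ge N$, and it is $O(m)$ if $L<N$.

Fix $\theta\in\Theta$, and take $\pi\in\mathcal G$ within $\sqrt{m/L}$ of it. By (8) and the triangle inequality,

$$\log\frac{p_\theta(y^L)}{q(y^L|y^N)}\le\log W-LD(\hat P_2\|p_\theta)+\frac{3L}4h^2(\hat P_2,\pi)+\frac n2h^2(\hat P_1,\hat P_2)+O(m).$$

By (3), $h^2(\hat P_2,\pi)\le D(\hat P_2\|p_\theta)+2m/L$, which proves (7). For a random split, (9) gives $n\,\mathbf Eh^2(\hat P_1,\hat P_2)\le2m$. The bound on $R^*_{ind}$ follows.

*Lower bound.* Let $w$ be uniform on a packing that attains $\mathcal H_{N,M}$, in a ball with center $\theta_0$. By the volume bound, at every point of the packing,

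$$G_M(\theta)\le e^{-\mathcal H_{N,M}}\sum_{k\ge1}(2k+1)^me^{-m(k-1)^2}.$$

So (5) gives $I_w(M)\ge\mathcal H_{N,M}-O(m)$. By (8) and (9), $D(p_\theta^N\|Q^N_{\theta_0})=O(m)$ throughout the ball, and hence $I_w(N)=O(m)$. Lemma 1 completes the proof. ■

Theorem 2 gives the leading term, with its constant, whenever $\mathcal H_{N,M}\gg m$. When $L=O(N)$ it says only that the three total regrets are $O(m)$.

## VI. The Effective Number of Parameters

The definition of $\mathcal H$ makes sense on any alphabet. The *Assouad dimension* $\dim_A\Theta$ is the infimum of the $s\ge0$ for which

$$\mathcal H(r,\epsilon)\le s\log(r/\epsilon)+O(1)\qquad\text{uniformly in }0<\epsilon<r\le1 .$$

The upper box dimension, and the Assouad spectrum at $\gamma\in(0,1)$, are

$$\overline{\dim}_B\Theta=\limsup_{\epsilon\to0}\frac{\mathcal H(1,\epsilon)}{\log(1/\epsilon)},\qquad\dim_A^\gamma\Theta=\limsup_{\epsilon\to0}\frac{\mathcal H(\epsilon^\gamma,\epsilon)}{(1-\gamma)\log(1/\epsilon)} .$$

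**Theorem 3:**

(a) Suppose that, for $\rho=h$, one $\kappa$ is admissible for all $M$, as is the case on every finite alphabet. Then $\dim_A\Theta$ is the infimum of the $s\ge0$ for which

$$LR^*(N,L)\le\frac s2\log\Big(1+\frac LN\Big)+O(1)\qquad\text{uniformly in }N,L\ge1. \tag{10}$$

(b) On a finite alphabet, in each of the three settings, taking $N=\lfloor M^\gamma\rfloor$ gives

$$\limsup_{M\to\infty}\frac{LR^*(N,L)}{\frac12\log(1+L/N)}=\dim_A^\gamma\Theta .$$

For $N=0$, with denominator $\frac12\log L$, the limit superior is $\overline{\dim}_B\Theta$.

*Proof of Theorem 3:* Part (b) follows from Theorem 2 and the definitions.

For (a), let $s>\dim_A\Theta$. A set of diameter $r$ splits into $O((1+r\sqrt t)^s)$ sets of diameter at most $t^{-1/2}$. Hence, for $t\ge u>0$,

$$\Lambda(u,t)\le\sup_r\{s\log(1+r\sqrt t)-ur^2\}+O(1)\le\frac s2\log\frac tu+O(1).$$

Theorem 1 then gives (10).

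Conversely, assume (10). Let $F$ consist of $K\ge3$ points that are $\epsilon$-separated in a ball of radius $r$, where $\epsilon<r\le1$. Take $N=\lceil r^{-2}\rceil$ and $L=\lceil32\epsilon^{-2}\log K\rceil$.

A cell containing two points of $F$ costs at least $K$ in $Z_{M/32}(F)$, so $Z_{M/32}(F)=K$. Also $N|F|^2\le8$. Theorem 1 and (10) give

$$\log K\le s\log(r/\epsilon)+\tfrac s2\log\log K+O(1).$$

For any $\delta>0$, the middle term is at most $\delta\log K+O_\delta(1)$. Therefore $\dim_A\Theta\le s$. ■

Two examples show how far the regret can be from (1).

- Consider Bernoulli sources with parameters $\frac12+\frac1{4k}$, $k\ge1$. Counting points gives $e^{\mathcal H(r,\epsilon)}\asymp\min\{r/\epsilon,\epsilon^{-1/2}\}$. Hence
$$C[N,M]=\min\Big\{\frac14\log M,\ \frac12\log\frac MN\Big\}+O(1).$$
Training saves only $O(1)$ nats until $N$ reaches about $\sqrt L$.

- Embed the curve $x\mapsto e^{-1/x}(\cos x^{-2},\sin x^{-2})$, $0\le x\le1$, affinely in the interior of the ternary simplex. This is an identifiable $C^\infty$ one-parameter family, whose Fisher information vanishes at $x=0$. Its box dimension is 1. The ratio of the radii of successive turns tends to 1, so magnifications at the origin become dense in a disc, and its Assouad dimension is 2. It has one effective parameter online, but (10) fails for every $s<2$.

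More generally, the function $\psi(i,j)=C[4^i,4^j]/\log2$ always satisfies (2). By the multinomial result of [2], it also satisfies $\psi(i,i+1)\le m-1+o(1)$. These are essentially the only restrictions, as the following construction, of the kind used in [22], [23], shows.

**Proposition 1:** Let $\psi(i,j)$ be defined for integers $0\le i\le j$. Suppose that $\psi(i,i)=0$, that $\psi(i,i+1)\le m-1$, and that for $i\le j\le k$,

$$\max\{\psi(i,j),\psi(j,k)\}\le\psi(i,k)\le\psi(i,j)+\psi(j,k).$$

Then some class on $m$ letters has $C[4^i,4^j]=\psi(i,j)\log2+O_m(\log(2+j-i))$ for all $i<j$.

*Proof:* Build a set $F_k$ in the dyadic cube $[2^{-k},2^{1-k}]^{m-1}$ as follows. For $j\ge k$, each retained cube of side $2^{-j}$ retains $2^{\lfloor\psi(k,j+1)\rfloor-\lfloor\psi(k,j)\rfloor}$ of its $2^{m-1}$ children. Embed $\bigcup_kF_k$ affinely in a compact part of the open simplex, where $h$ is comparable to Euclidean distance.

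For $k\le i$, a retained cube of $F_k$ at level $i$ has at most $2^{\psi(k,j)-\psi(k,i)+1}\le2^{\psi(i,j)+1}$ descendants at level $j$. The sets $F_k$ with $k>i$ are together covered by $1+(j-i)2^{\psi(i,j)}$ cubes of level $j$. Conversely, $F_i$ alone has at least $2^{\psi(i,j)-1}$ retained cubes at level $j$. Now apply Theorem 2. ■

## VII. When the Parametric Formula Is Exact

Consider Bernoulli sources whose parameter lies in a middle-thirds Cantor set in $[\frac13,\frac23]$. By Theorem 2, this class satisfies (1) up to $O(1)$, with $d=\log2/\log3$. We now show that such an error term cannot tend to zero.

**Theorem 4:** Let $\Theta$ be a class on $m$ letters with $p_\theta(y)\ge\eta>0$ for all $\theta,y$, and let $d=\dim_A\Theta$. For every $\alpha>0$,

$$\limsup_{N\to\infty}C[N,N+\lceil\alpha N\rceil]\ge\frac d2\log(1+\alpha), \tag{11}$$

$$\limsup_{N\to\infty}NR^*(N,1)\ge\frac d2 . \tag{12}$$

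Suppose equality holds in (12), or in (11) for a single $\alpha$. Then $d$ is an integer. Moreover, there are $\theta_\ell\in\Theta$ and $r_\ell\to0$ such that every point of some $d$-dimensional analytic manifold is a limit of points of $(\Theta-\theta_\ell)/r_\ell$.

*Proof of Theorem 4:* Put $a=1+\alpha$ and $b=\frac d2\log a$. Given $N$, let $N_0=N$ and $N_{i+1}=N_i+\lceil\alpha N_i\rceil$.

*Step 1: the inequalities.* For every $\ell\ge1$,

$$\limsup_{N\to\infty}C[N_0,N_\ell]\ge\ell b. \tag{13}$$

Otherwise, chaining such intervals by (2) would give (10) with some $s<d$, contrary to Theorem 3. The case $\ell=1$ is (11).

By (2), the left side of (11) is at most $\log a$ times the left side of (12). This proves (12), and shows that equality in (12) implies equality in (11). From now on we assume equality in (11).

*Step 2: a prior that equalizes the regret at many scales.* For each $\ell$, use (13) to choose $N\ge\ell$ and a prior $w$ such that

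$$C[N_i,N_{i+1}]\le b+\ell^{-2}\ \text{ for all }i,\qquad I_w(N_\ell)-I_w(N_0)\ge\ell b-\ell^{-1}.$$

Then $I_w(N_{i+1})-I_w(N_i)\ge b-2/\ell$ for each $i<\ell$. All limits below are as $\ell\to\infty$.

Let $K_n(\theta)$ be the divergence from $p_\theta^n$ to the $w$-mixture on $n$ symbols, and fix $i$. For the interval $[N_i,N_{i+1}]$, the Bayes predictor $q_w$ has regret $r_w=K_{N_{i+1}}-K_{N_i}$. A min-max predictor $q^*$ has regret $r^*\le b+\ell^{-2}$.

Since $\mathbf E_wr^*\ge\mathbf E_wr_w\ge b-2/\ell$, we have $\mathbf E_w|r^*-b|\to0$ and

$$\delta:=\mathbf E\log(q_w/q^*)=\mathbf E_w(r^*-r_w)\to0 .$$

The negative part of $\log(q_w/q^*)$ has mean at most the expected total variation distance between the predictors. Pinsker's inequality therefore gives

$$\mathbf E_w|r^*-r_w|\le\mathbf E|\log(q_w/q^*)|\le\delta+\sqrt{2\delta}\to0 .$$

Thus $\mathbf E_w\Delta\to0$, where

$$\Delta(\theta)=\sum_{i\ge0}2^{-i}\min\{1,|K_{N_{i+1}}(\theta)-K_{N_i}(\theta)-b|\}.$$

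*Step 3: magnification.* Let $v(\theta_0)$ be the $w$-mass of the Euclidean ball of radius $N^{-1/2}$ around $\theta_0$. For every $\theta$,

$$\sum_{\theta_0}\frac{w(\theta_0)}{v(\theta_0)}\big(1+\sqrt N\|\theta-\theta_0\|_2\big)^{-m-1}\le c_m .$$

To see this, partition $\mathbf R^m$ into cubes of diameter $N^{-1/2}$. On each cube, $w/v$ sums to at most one.

Put $\bar\Delta=\mathbf E_w\Delta+1/\ell$. Multiply the last display by $w(\theta)(1+\Delta(\theta)/\bar\Delta)$ and sum over $\theta$. It follows that some support point $\theta_0$ satisfies

$$\int\frac{1+\Delta/\bar\Delta}{(1+\|x\|_2)^{m+1}}\,d\mu_\ell(x)\le2c_m, \tag{14}$$

where $\mu_\ell$ is the image of $w/v(\theta_0)$ under $x=\sqrt N(\theta-\theta_0)$.

The measures $\mu_\ell$ live on $V=\{x:\sum_yx_y=0\}$ and give mass one to the closed unit ball. Along a subsequence, $\theta_0\to\theta_*$ and $\mu_\ell$ converges vaguely to a nonzero measure $\mu$ of polynomial growth. Let $\Sigma$ be the support of $\mu$. By (14), each $x\in\Sigma$ is a limit of support points $x_\ell$ of $\mu_\ell$ at which $\Delta\to0$.

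*Step 4: the Gaussian limit.* Give $V$ the Fisher norm $\|x\|^2=\sum_yx_y^2/p_{\theta_*}(y)$, and let $Z$ be standard Gaussian for this norm. Define

$$\Gamma_t(x)=\int e^{-t\|x-x'\|^2/2}\,d\mu(x'),\qquad U_t(x)=-\mathbf E\log\Gamma_t\big(x+Z/\sqrt t\big).$$

Take $x_\ell\to x$ as in Step 3, and let $\theta$ be the hypothesis corresponding to $x_\ell$. Let $n=N_i$, so that $n/N\to t=a^i$. With $\hat P$ the empirical distribution of $n$ draws from $p_\theta$,

$$K_n(\theta)+\log v(\theta_0)=-\mathbf E\,nD(\hat P\|p_\theta)-\mathbf E\log\int e^{-nD(\hat P\|p_{\theta'})}\,d\mu_\ell(x'), \tag{15}$$

where $\theta'$ corresponds to $x'$.

The vector $\xi=\sqrt N(\hat P-\theta_0)$ converges in law to $x+Z/\sqrt t$ and has bounded fourth moments. By Taylor's theorem, $nD(\hat P\|p_{\theta'})-\frac t2\|\xi-x'\|^2\to0$ uniformly for bounded $\xi,x'$. Globally,

$$\tfrac12\|\hat P-\theta'\|_2^2\le D(\hat P\|p_{\theta'})\le\eta^{-1}\|\hat P-\theta'\|_2^2 .$$

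Together with (14), this makes the tails of the integral in (15) uniformly negligible for bounded $\xi$. Since the unit ball has mass one, it also bounds both random variables in (15) in absolute value by $O(1+\|\xi\|^2)$. They are thus uniformly integrable, and (15) converges to $-\frac{m-1}2+U_t(x)$.

Since $\Delta\to0$ at $x_\ell$, we conclude that every $x\in\Sigma$ satisfies

$$U_t(x)-U_1(x)=\frac d2\log t\qquad\text{for }t=a,a^2,\dots \tag{16}$$

*Step 5: analyticity.* The inequalities $\frac12\|u\|^2-\|z\|^2\le\|u+z\|^2\le2\|u\|^2+2\|z\|^2$ give

$$-\log\Gamma_{t/2}(x)-m\le U_t(x)\le-\log\Gamma_{2t}(x)+m. \tag{17}$$

If $x\notin\Sigma$, then $\Gamma_t(x)$ decays exponentially in $t$, so (16) fails. Hence $\Sigma$ is exactly the solution set of (16). Each $U_t$ is real analytic, being a Gaussian convolution of a function of at most quadratic growth. So $\Sigma$ is a common zero set of analytic functions.

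Such a set is an analytic manifold near one of its points. We recall the argument. Let $\mathcal F$ be the set of analytic functions on $V$ that vanish on $\Sigma$. Choose $x_0\in\Sigma$ and $f_1,\dots,f_j\in\mathcal F$ with independent gradients at $x_0$, with $j$ as large as possible. Let $\mathcal W$ be a small connected piece of the manifold $\{f_1=\dots=f_j=0\}$ around $x_0$.

For $g\in\mathcal F$, maximality of $j$ puts the coefficients of $dg\wedge df_1\wedge\dots\wedge df_j$ in $\mathcal F$. These coefficients are derivatives of $g$ along vector fields spanning the tangent spaces of $\mathcal W$. By iteration, all derivatives of $g|_{\mathcal W}$ vanish at $x_0$, so $g=0$ on $\mathcal W$. Thus $\Sigma=\mathcal W$ near $x_0$.

It remains to find the dimension $k$ of $\mathcal W$. By (16), (17) and monotonicity in $t$, we have $\Gamma_t(x)\asymp t^{-d/2}$ as $t\to\infty$, uniformly for $x\in\Sigma$ near $x_0$. Also, for balls in the Fisher norm,

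$$e^{-tr^2/2}\mu(B(x,r))\le\Gamma_t(x)\le\mu(B(x,r))+e^{-tr^2/4}\Gamma_{t/2}(x).$$

Taking $t=A/r^2$ with a large constant $A$ gives $\mu(B(x,r))\asymp r^d$. The $r$-packing numbers of a small piece of $\mathcal W$ are therefore of order $r^{-d}$. They are also of order $r^{-k}$, so $d=k$. By Step 3, every point of $\mathcal W$ is a limit of points of $\sqrt N(\Theta-\theta_0)$. ■

**Corollary 2:** Let $\Theta$ be as in Theorem 4. Suppose that for some real $s$ and every $\alpha>0$,

$$\lim_{N\to\infty}C[N,N+\lceil\alpha N\rceil]=\frac s2\log(1+\alpha).$$

Then $s=\dim_A\Theta$, and $s$ is an integer.

*Proof:* By (11), $s\ge\dim_A\Theta$. Letting $\alpha\to\infty$ and using Theorem 3(a) gives the reverse inequality. So equality holds in (11), and Theorem 4 applies. ■

For the Cantor class, the total online regret is $\frac d2\log L+O(1)$, while $\limsup_N NR^*(N,1)$ is strictly larger than $d/2$. Differentiating the online formula gives the wrong batch constant.

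## VIII. Conclusions and Future Work

We have shown that, for every i.i.d. class on a finite alphabet, the batch-online regret is an entropy between two scales, up to $O(m)$. The same formula holds for realizable data, misspecified data and randomly split individual sequences. In the realizable setting it has a dimension-free form under condition (4). Away from the edges of the simplex, the parametric formula (1) can be asymptotically exact for all ratios $L/N$ only with an integer dimension.

Several questions remain open. Extending Theorem 4 to the edges would require Poisson limits alongside Gaussian ones. The theorem is also qualitative, and it would be useful to bound the gap in (12) in terms of the distance from $d$ to the nearest integer. Finally, we do not know a dimension-free counterpart of Theorem 2 for individual sequences, or a two-scale formula for sources with memory.
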